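# THE EXACT LIMIT OF ADAPTIVE STABILIZATION FOR FULLY ACTUATED LINEAR SYSTEMS WITH GAUSS–MARKOV PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the $d$-dimensional system $x_{k+1}=A_kx_k+u_k+w_{k+1}$ can be stabilized by feedback. The noise is white, Gaussian and isotropic. The rows of the unobserved matrix $A_k$ are independent Gauss–Markov processes with a common nonsingular transition matrix and common positive definite covariances. For every $p>0$, some causal law keeps the $p$th moment of the state bounded if and only if a certain growth rate $\rho_p$ is less than one, and the Kalman filter based certainty equivalence regulator then does so. The number $\rho_2^2$ is the spectral radius of an explicit finite matrix. If the rows are random walks with increment covariance $Q$, mean square stabilization is possible when $\operatorname{tr}Q^{1/2}<1$ and impossible when $\operatorname{tr}Q^{1/2}\ge 2/\sqrt e$. Both constants are sharp.

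**Key words.** adaptive control, time-varying parameter, Kalman filter, dual control, stabilizability, random determinant

## 1. Introduction

A tracking algorithm is often one half of a control loop. The basic question about such a loop is how fast the plant may change before no feedback can stabilize it. We study this question for the model

$$x_{k+1}=A_kx_k+u_k+w_{k+1},\qquad k\ge0,\tag{1.1}$$

$$A_{k+1}=A_kF^T+\Delta_{k+1},\tag{1.2}$$

where $x_k\in\mathbb R^d$ is the observed state, $u_k\in\mathbb R^d$ is the input, and the $d\times d$ matrix $A_k$ is not observed.

Unless stated otherwise, the following assumptions are in force.

- The rows of $A_0$, the rows of all the $\Delta_k$, and the $w_k$ are mutually independent Gaussian vectors.
- The rows of $A_0$ have covariance $P_0>0$, the rows of $\Delta_k$ are $N(0,Q)$ with $Q>0$, and $w_k$ is $N(0,RI)$ with $R>0$.
- The matrix $F$ is nonsingular, $x_0$ is deterministic, and $F,Q,R,P_0,EA_0$ are known.

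The matrix $F$ need not be stable. The choice $F=I$ gives the usual random walk model.

A control law is *admissible* if $u_k$ is measurable with respect to $\mathcal F_k=\mathcal G\vee\sigma\{x_0,\dots,x_k\}$. Here $\mathcal G$ is any $\sigma$-algebra independent of $\{A_k,w_k\}$, which allows randomization. For $p>0$ the state is called *$L_p$-stable* if $\sup_kE|x_k|^p<\infty$. It is called *$L_0$-stable* if it is bounded in probability.

Each coordinate of (1.1) is a time-varying linear regression with regressor $x_k$. This suggests the following standard design.

**Kalman filter.** With $\hat A_0=EA_0$,

$$s_k=R+x_k^TP_kx_k,\tag{1.3}$$

$$\hat A_{k+1}=\big[\hat A_k+s_k^{-1}(x_{k+1}-u_k-\hat A_kx_k)x_k^TP_k\big]F^T,\tag{1.4}$$

$$P_{k+1}=F\big(P_k-s_k^{-1}P_kx_kx_k^TP_k\big)F^T+Q.\tag{1.5}$$

**Certainty equivalence regulator.**

$$u_k=-\hat A_kx_k.\tag{1.6}$$

The input affects later regressors, and so affects what is learned about $A_k$. The law (1.6) ignores this dual effect. One might therefore expect a probing controller to tolerate faster drift.

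Control problems with Gauss–Markov parameters go back at least to Åström and Wittenmark [2]. For $d=1$ and $|F|<1$, Meyn and Caines [3] proved mean square stability of (1.6) when $Q<1$; see also [4]. This bound cannot be raised, because the newest increment of the parameter is unpredictable. For higher-order systems, sufficient conditions for particular controllers were obtained in [5] and [6].

Guo [1] developed a stability theory for tracking algorithms based on random linear equations and a conditional excitation condition, which remains in use (see, e.g., [7]). He observed that parameter tracking had not been examined in [3], [5], [6], and left the application of his theory to adaptive control for later work.

Exact limits of feedback are known for other kinds of uncertainty: white random coefficients [8], first-order nonparametric systems [9], and finite-state jump parameters [10], [11]. To our knowledge, none has been found for (1.1)–(1.2) with $d\ge2$. The scalar case is special. There a large state reveals the current parameter almost exactly. For $d\ge2$ it reveals the action of $A_k$ in only one direction, while uncertainty accumulates in the others.

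Our starting point is that the closed loop can be written in terms of covariance determinants which are nonnegative quadratic forms in each regressor separately. This leads to the following results.

(i) For every $p\ge0$ there is a number $\rho_p$, depending only on $F$ and $Q$, such that some admissible law gives $L_p$-stability if and only if $\rho_p<1$. In that case (1.6) does so. Under (1.6) the parameter tracking error has bounded moments of all orders, whatever the value of $\rho_p$ (Theorems 4.1 and 4.3).

(ii) The number $\rho_2^2$ is the spectral radius of an explicit finite matrix (Theorem 2.1). For example, when $d=2$ and $F=I$, mean square stabilization is possible exactly when $\operatorname{tr}Q+\sqrt{2\det Q}<1$.

(iii) For $F=I$, mean square stabilization is possible if $\operatorname{tr}Q^{1/2}<1$ and impossible if $\operatorname{tr}Q^{1/2}\ge2/\sqrt e$. If also $Q=\sigma^2I$, the critical value of $d\sigma$ tends to $2/\sqrt e$ as $d\to\infty$, for every fixed $p\ge0$ (Theorems 3.1 and 3.2).

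(iv) If $R=0$ and $x_0\ne0$, then (1.6) minimizes $\Pr\{|x_n|>t\}$ for all $n$ and $t$ at once (Corollary 4.1).

The positive results use the first-order, fully actuated form of (1.1). They do not cover scalar autoregressions of higher order or unknown input gains.

Several tools are borrowed. The comparison of control laws rests on Anderson's inequality [12]. The description of Riccati maps through linear actions is classical; see [13] for random coefficients. Our treatment of expected determinants follows the mixed characteristic polynomials of [14], and the use of stable polynomials for a lower bound is in the spirit of [15].

## 2. Growth of random covariance determinants

### 2.1. Preliminaries

For a random variable $X$, write $\|X\|_{L_p}=(E|X|^p)^{1/p}$ if $p>0$, and $\|X\|_{L_0}=\exp E\log|X|$. These quantities are multiplicative over independent factors. For $P>0$ and $r\ge0$ with $r+v^TPv>0$, set

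$$\Phi_r(P,v)=F\Big(P-\frac{Pvv^TP}{r+v^TPv}\Big)F^T+Q,\qquad P^\sharp=FPF^T+Q,\qquad\kappa(P)=\frac{\det P}{\det Q}.$$

Then $Q\le\Phi_r(P,v)\le P^\sharp$, and (1.5) reads $P_{k+1}=\Phi_R(P_k,x_k)$.

**DEFINITION 2.1.** Let $\theta_1\sim N(0,P)$ and $\theta_{j+1}=F\theta_j+\eta_{j+1}$, where the $\eta_j$ are $N(0,Q)$ and independent of each other and of $\theta_1$. For deterministic vectors $v_1,\dots,v_n$, put

$$D(P;v_1,\dots,v_n)=\det\operatorname{Cov}(v_1^T\theta_1,\dots,v_n^T\theta_n),$$

$$N(P;v_1,\dots,v_n)=\det\operatorname{Cov}(v_1^T\theta_1,\dots,v_n^T\theta_n,\theta_{n+1})/\det Q.$$

For $n=0$ we take $D=1$.

Suppose the $v_k$ are nonzero, and let $C_1=P$ and $C_{k+1}=\Phi_0(C_k,v_k)$. Then $C_k$ is the covariance of $\theta_k$ given $v_j^T\theta_j$, $j<k$. Successive conditioning gives

$$D=\prod_{k=1}^nv_k^TC_kv_k,\qquad N=D\,\kappa(C_{n+1}).\tag{2.1}$$

**LEMMA 2.1.** *Write $\mathbf v=(v_1,\dots,v_n)$.*

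(i) *$D(P;\mathbf v)$ is a nonnegative quadratic form in each $v_k$.*

(ii) *If $r\ge0$ and $r+v^TPv>0$, then*

$$(r+v^TPv)\,D(\Phi_r(P,v);\mathbf v)=D(P;v,\mathbf v)+rD(P^\sharp;\mathbf v).\tag{2.2}$$

(iii) *If $P\ge Q$, then $D(Q;\mathbf v)\le D(P;\mathbf v)\le\kappa(P)D(Q;\mathbf v)$. The same holds for $N$.*

*Proof.* Let $D^{(k)}$ be the covariance determinant of the variables $v_j^T\theta_j$, $j\ne k$, and let $V_k$ be the conditional covariance of $\theta_k$ given these variables. Neither depends on $v_k$, and

$$D=D^{(k)}\,v_k^TV_kv_k.\tag{2.3}$$

This proves (i).

For (ii), consider the covariance determinant of

$$(v^T\theta_1+\varepsilon,\ v_1^T\theta_2,\dots,v_n^T\theta_{n+1}),$$

where $\varepsilon\sim N(0,r)$ is independent of the rest. Conditioning on the first variable gives the left side of (2.2). The determinant is affine in its first diagonal entry, and expanding in that entry gives the right side.

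For (iii), both covariance matrices in Definition 2.1 have the form $GPG^T+W$, where $G$ and $W\ge0$ do not depend on $P$. Their determinants are therefore nondecreasing in $P$. If $W>0$, then

$$\frac{\det(GPG^T+W)}{\det P}=\det W\,\det(P^{-1}+G^TW^{-1}G)$$

is nonincreasing in $P$. The case of singular $W$ follows by continuity. ∎

Let $\{\zeta_k,\ k\in\mathbb Z\}$ be independent $N(0,I)$ vectors. For $m\le n$ define

$$D_{m,n}=D(Q;\zeta_{m+1},\dots,\zeta_n),\qquad N_{m,n}=N(Q;\zeta_{m+1},\dots,\zeta_n),$$

and write $D_n=D_{0,n}$ and $N_n=N_{0,n}$. These are nonzero polynomials in Gaussian variables, so they have moments of all orders and integrable logarithms.

**LEMMA 2.2.** *For every $p\ge0$ the limit*

$$\rho_p=\lim_{n\to\infty}\|D_n^{1/2}\|_{L_p}^{1/n}\tag{2.4}$$

*exists in $(0,\infty)$, and for some constant $c_p$,*

$$\|D_n^{1/2}\|_{L_p}\le\rho_p^n\le\|N_n^{1/2}\|_{L_p}\le c_p\|D_{n+d}^{1/2}\|_{L_p},\qquad n\ge0.\tag{2.5}$$

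*Moreover, $n^{-1}\log N_{-n,0}\to2\log\rho_0$ a.s.*

*Proof.* Let $l\le m\le n$. Let $C\ge Q$ be the matrix obtained from $Q$ by applying $\Phi_0$ along $\zeta_{l+1},\dots,\zeta_m$. By (2.1),

$$D_{l,n}=D_{l,m}D(C;\zeta_{m+1},\dots,\zeta_n),\qquad N_{l,n}=D_{l,m}N(C;\zeta_{m+1},\dots,\zeta_n),$$

and $N_{l,m}=D_{l,m}\kappa(C)$. Hence Lemma 2.1(iii) gives

$$D_{l,m}D_{m,n}\le D_{l,n}\le N_{l,n}\le N_{l,m}N_{m,n}.\tag{2.6}$$

Let $G$ be the $d\times d$ matrix with rows $\zeta_{m+j}^TF^{j-1}$, $1\le j\le d$. Since $D(C;\zeta_{m+1},\dots,\zeta_{m+d})\ge\det(GCG^T)$, we also have

$$D_{l,m+d}\ge N_{l,m}\chi_m,\qquad\chi_m=\det Q\,(\det G)^2.\tag{2.7}$$

The variable $\chi_m$ is independent of $N_{l,m}$, and it is a nonzero polynomial because $F$ is nonsingular. This proves the last inequality in (2.5).

By (2.6), the sequence $\|D_n^{1/2}\|_{L_p}$ is supermultiplicative and $\|N_n^{1/2}\|_{L_p}$ is submultiplicative. Their $n$th roots converge to their supremum and infimum, respectively. The two limits agree by (2.6) and (2.7), which proves (2.4) and the rest of (2.5). The final assertion is Kingman's subadditive ergodic theorem. ∎

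Clearly $\rho_p$ is nondecreasing in $p$. Replacing $Q$ by $\sigma^2Q$ multiplies it by $\sigma$. The next lemma will let us include the boundary case $\rho_p=1$.

**LEMMA 2.3.** *Let $S=\sum_{j\ge0}D_{-j,0}$. If $p>0$ and $\rho_p\ge1$, then $ES^{p/2}=\infty$. If $\rho_0\ge1$, then $S=\infty$ a.s.*

*Proof.* Suppose $ES^{p/2}<\infty$. Then $D_{-j,0}\to0$ a.s. and $D_{-j,0}\le S$. Dominated convergence gives $ED_j^{p/2}\to0$, so $\rho_p<1$ by (2.5).

For the second assertion we adapt an argument of Kesten [16]. Suppose $\Pr\{S<\infty\}>0$. On this event $N_{-j,-d}\to0$ by (2.7). By stationarity there is a $j_0$ for which the events

$$B_m=\{N_{m-j,m}\le1/2\ \text{ for all }j\ge j_0\}$$

have a common probability $b>0$. Let $0\ge m_1>m_2>\cdots$ be the multiples of $j_0$ at which $B_m$ occurs. The ergodic theorem gives $|m_i|/i\to j_0/b$ a.s. By (2.6), $N_{m_i,0}\le2^{1-i}N_{m_1,0}$. Lemma 2.2 now gives $2\log\rho_0\le-(b/j_0)\log2<0$. ∎

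### 2.2. The mean square case

For ordered index lists $\alpha,\beta$ of equal length, let $[\alpha|\beta]$ be the corresponding minor, regarded as a function of a symmetric $d\times d$ matrix $P$. Let $\mathcal M$ be the finite-dimensional space spanned by all minors, including the empty minor $1$. For $f\in\mathcal M$, $P>0$ and $\zeta\sim N(0,I)$, define

$$(\mathcal Uf)(P)=f(FPF^T+Q),\qquad(\mathcal Bf)(P)=E\Big[\zeta^TP\zeta\;f\Big(P-\frac{P\zeta\zeta^TP}{\zeta^TP\zeta}\Big)\Big].$$

**THEOREM 2.1.** *Both operators map $\mathcal M$ into itself, and*

$$\mathcal B[\alpha|\beta]=\sum_{i=1}^d[i\alpha|i\beta],\tag{2.8}$$

*where $i\alpha$ is the list $\alpha$ preceded by $i$. The number $\rho_2^2$ is the spectral radius of $\mathcal L=\mathcal B\mathcal U$ on $\mathcal M$, and also on any $\mathcal L$-invariant subspace containing $1$.*

*Proof.* The claim for $\mathcal U$ follows from the expansion of the determinant of a sum and the Cauchy–Binet formula.

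Let $I_\alpha$ consist of the columns of the identity listed in $\alpha$. By the Schur complement formula, the expression inside the expectation defining $\mathcal B[\alpha|\beta]$ equals

$$\det\big([\zeta,I_\alpha]^TP[\zeta,I_\beta]\big).$$

This is a quadratic form in $\zeta$. Its expectation is the sum of its values at the $d$ coordinate vectors, which is (2.8).

By (2.1) and independence,

$$(\mathcal L^nf)(P)=E\big[D(P;\zeta_1,\dots,\zeta_n)f(C_{n+1})\big].$$

In particular $(\mathcal L^n1)(Q)=ED_n$. So the spectral radius on any invariant subspace containing $1$ is at least $\rho_2^2$.

Conversely, a $j\times j$ minor of $P\ge Q$ is bounded in absolute value by the product of the $j$ largest eigenvalues of $P$, and hence by $\det P/\lambda_{\min}(Q)^{d-j}$. Thus $|f|\le c_f\kappa$ on $\{P\ge Q\}$ for each $f\in\mathcal M$. By Lemma 2.1(iii) and (2.5),

$$|(\mathcal L^nf)(P)|\le c_f\kappa(P)EN_n\le c_f'\kappa(P)\rho_2^{2n},\qquad P\ge Q.$$

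The supremum of $|f|$ over $Q\le P\le2Q$ is a norm on $\mathcal M$. Hence the spectral radius on $\mathcal M$ is at most $\rho_2^2$. ∎

## 3. Stabilizability condition

**CONDITION $\mathrm C_p$.** *The growth rate (2.4) satisfies $\rho_p<1$.*

In §4 we prove that this condition is necessary and sufficient for $L_p$-stabilization. Here we evaluate it. Throughout, $g$ denotes a standard normal variable.

*Example 3.1.* If $d=1$, then $\Phi_0\equiv Q$ and $\rho_p=Q^{1/2}\|g\|_{L_p}$, whatever $F$ is. Condition $\mathrm C_2$ is the Meyn–Caines condition $Q<1$.

*Example 3.2.* Let $\tau_j$ be the sum of the $j\times j$ principal minors. By (2.8), $\mathcal B\tau_j=(j+1)\tau_{j+1}$, with $\tau_{d+1}=0$. Also

$$\tau_j(a^2P+I)=\sum_{i\le j}\binom{d-i}{j-i}a^{2i}\tau_i(P).$$

Hence for $F=aI$ and $Q=\sigma^2I$, the number $\rho_2^2/\sigma^2$ is the Perron root of the $d\times d$ matrix with entries

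$$l\binom{d-l+1}{j-l+1}a^{2l-2},\qquad1\le j,l\le d.$$

For $d=2$ this root is $1+a^2+\sqrt{1+a^4}$. For $d=3$ and $a=1$ it is the largest zero of $t^3-10t^2+21t-6$. Unlike the scalar threshold, these depend on $F$.

*Example 3.3.* Let $d=2$ and $F=I$. Then

$$\mathcal L1=\tau_1,\qquad\mathcal L\tau_1=(\operatorname{tr}Q)\tau_1+2\tau_2,\qquad\mathcal L\tau_2=(\det Q)\tau_1+(\operatorname{tr}Q)\tau_2.$$

Therefore $\rho_2^2=\operatorname{tr}Q+\sqrt{2\det Q}$.

For random walks in any dimension, one simple quantity nearly determines $\rho_2$.

**THEOREM 3.1.** *Let $F=I$ and $\nu=\operatorname{tr}Q^{1/2}$. Then*

$$\frac{\sqrt e}{2}\,\nu\ \le\ \rho_2\ \le\ \min\Big\{\nu,\ \frac{\sqrt e}{2}\big(\nu+\|Q\|^{1/2}\big)\Big\}.\tag{3.1}$$

The proof is in Appendix A. Thus $\mathrm C_2$ holds if $\nu<1$ and fails if $\nu\ge2/\sqrt e\approx1.213$. The first constant is sharp by Example 3.1. The second is sharp by (3.1) with $Q=\sigma^2I$ and $d\to\infty$.

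The other moments can be compared with the second.

**THEOREM 3.2.** (i) *For all $F$ and $Q$ allowed in §1, $\rho_0\ge\|g\|_{L_0}\rho_2$, and $\rho_p\le\|g\|_{L_p}\rho_2$ for $p\ge2$.*

(ii) *For $F=I$ and $Q=\sigma^2I$, let $\sigma_p(d)$ be the value of $\sigma$ at which $\rho_p=1$. Then for each fixed $p\ge0$,*

$$\lim_{d\to\infty}d\,\sigma_p(d)=\frac{2}{\sqrt e}.$$

The proof is in Appendix B.

*Remark 3.1.* Suppose $A_{k-1}$ were revealed before $u_k$ is chosen. The best closed loop would then be $x_{k+1}=\Delta_kx_k+w_{k+1}$, which is mean square stable exactly when $\operatorname{tr}Q<1$. This is a threshold of the type found in [8]. For $Q=\sigma^2I$ it allows $\sigma<d^{-1/2}$. Having to learn a random walk parameter thus lowers the tolerable drift by a further factor of order $\sqrt d$.

## 4. Tracking error bounds and closed-loop stability

We first recall the conditionally Gaussian property of the Kalman filter [17]. Under any admissible law, given $\mathcal F_k$, the rows of $A_k-\hat A_k$ are independent and $N(0,P_k)$. This follows by induction from the Gaussian conditioning formula, since $x_k$ and $u_k$ are $\mathcal F_k$-measurable. No moment assumption on $x_k$ or $u_k$ is needed. Consequently

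$$x_{k+1}=m_k+s_k^{1/2}z_{k+1},\qquad m_k=u_k+\hat A_kx_k,\tag{4.1}$$

where $z_{k+1}$ is $\mathcal F_{k+1}$-measurable, $N(0,I)$, and independent of $\mathcal F_k$. Note that $m_k$, $s_k$ and $P_{k+1}$ are all $\mathcal F_k$-measurable. The regulator (1.6) is the choice $m_k=0$.

**THEOREM 4.1.** *Apply (1.6). For every $r\ge1$ there are an integer $m$ and a function $\psi\ge0$ with $E\psi(\zeta_1,\dots,\zeta_m)^r<\infty$ such that*

$$\|P_k\|\le\psi(z_{k-m},\dots,z_{k-1}),\qquad k>m.\tag{4.2}$$

*Consequently $\sup_kE\|A_k-\hat A_k\|^r<\infty$ for every $r$.*

*Proof.* Fix a realization of the states. Then $P_k$ is the minimum error covariance for estimating $\theta_k$ in an auxiliary model with the dynamics of Definition 2.1, initial covariance $P_0$ at time $0$, deterministic regressors $x_0,\dots,x_{k-1}$, and noise variance $R$.

For $j\ge1$, divide the $j$th observation by $s_{j-1}^{1/2}$. By (4.1) it becomes $z_j^T\theta_j$ plus a noise of variance $R/s_{j-1}\le1$. Since

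$$\theta_{k-i}=F^{-i}\theta_k-\sum_{l=0}^{i-1}F^{l-i}\eta_{k-l},$$

the last $m$ observations can be written as $G\theta_k+\varepsilon$. Here $G$ has rows $z_{k-i}^TF^{-i}$, $1\le i\le m$, and the mean square of $\varepsilon$ is at most $c_m(1+\sum_i|z_{k-i}|^2)$. Comparison with the least squares estimate gives

$$\operatorname{tr}P_k\le\frac{c_m\big(1+\sum_{i=1}^m|z_{k-i}|^2\big)}{\lambda_{\min}(G^TG)}.$$

Take the right side as $\psi$.

Let $m=Ld$ and split $G$ into $L$ independent square blocks $G_l$. We have $\operatorname{tr}(G_l^TG_l)^{-1}=\sum_ih_i^{-2}$, where $h_i$ is the distance from the $i$th row of $G_l$ to the span of the other rows. The rows are independent nondegenerate Gaussian vectors, so $\Pr\{h_i\le t\}\le ct$. It follows that $\Pr\{\lambda_{\min}(G_l^TG_l)\le t\}\le c't^{1/2}$, and hence

$$\Pr\{\lambda_{\min}(G^TG)\le t\}\le c''t^{L/2}.$$

For $L>4r$ the Schwarz inequality gives $E\psi^r<\infty$.

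For $k\le m$, the inequality $P_{k+1}\le P_k^\sharp$ bounds $P_k$ by a constant. The last assertion now follows from the conditional Gaussian law of $A_k-\hat A_k$. ∎

*Remark 4.1.* Under (1.6),

$$E\Big[\frac{x_{k+1}x_{k+1}^T}{1+|x_{k+1}|^2}\,\Big|\,\mathcal F_k\Big]\ge E\frac{\zeta\zeta^T}{R^{-1}+|\zeta|^2}>0.$$

So the excitation condition of [1, Condition 3.1] holds in closed loop, even when the state is unstable.

We next give a lower bound that holds for every controller. In it, the $\zeta_j$ are independent of the system and $E_\zeta$ integrates over them alone.

**THEOREM 4.2.** *For every admissible law, all $k,n\ge0$, and every nondecreasing function $f\ge0$,*

$$E\big[f(|x_{k+n+1}|^2)\mid\mathcal F_k\big]\ \ge\ E_\zeta f\Big(|\zeta_{n+1}|^2\Big[D(P_k;x_k,\zeta_1,\dots,\zeta_n)+R\sum_{j=0}^nD_{j,n}\Big]\Big).\tag{4.3}$$

*Proof.* Anderson's inequality [12] states that $\Pr\{Z+m\in K\}\le\Pr\{Z\in K\}$ for a centered Gaussian vector $Z$, a symmetric convex set $K$, and any vector $m$. Hence

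$$Eh(Z+m)\ge Eh(Z)\tag{4.4}$$

whenever $h\ge0$ is a nondecreasing function of a nonnegative quadratic form.

We use induction on $n$, for all $k$ simultaneously. For $n=0$ the square bracket on the right of (4.3) equals $s_k$, and the claim follows from (4.1) and (4.4).

Let $n\ge1$. After a shift of the indices of the $\zeta_j$, the induction hypothesis at time $k+1$ gives

$$E\big[f(|x_{k+n+1}|^2)\mid\mathcal F_{k+1}\big]\ge E_\zeta f\Big(|\zeta_{n+1}|^2\Big[D(P_{k+1};x_{k+1},\zeta_2,\dots,\zeta_n)+R\sum_{j=1}^nD_{j,n}\Big]\Big).$$

Condition on $\mathcal F_k$ and fix $\zeta_2,\dots,\zeta_{n+1}$. Then $P_{k+1}$ is fixed. By Lemma 2.1(i), the integrand is a nondecreasing function of a nonnegative quadratic form in $x_{k+1}$. By (4.1) and (4.4), its expectation does not increase when $x_{k+1}$ is replaced by $s_k^{1/2}\zeta_1$. Finally, Lemma 2.1(ii) and (iii) give

$$s_kD(P_{k+1};\zeta_1,\dots,\zeta_n)\ge D(P_k;x_k,\zeta_1,\dots,\zeta_n)+RD_{0,n}.$$

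This proves (4.3). ∎

**COROLLARY 4.1.** *Suppose $R=0$ and $x_0\ne0$. Then (1.6) minimizes $Ef(|x_n|^2)$ over all admissible laws, for every $n$ and every nondecreasing $f\ge0$.*

*Proof.* By induction, $x_k\ne0$ and $s_k>0$ a.s. under every law. So the filter, (4.1), and the preceding proof remain valid. When $R=0$ and $m_k\equiv0$, every step of that proof is an equality. At $k=0$ the right side of (4.3) does not depend on the law. ∎

Thus, without additive noise, the controller cannot profit from its influence on $P_k$. With additive noise we do not claim exact optimality, but the region of stability is still the largest possible. This is our main result.

**THEOREM 4.3.** *Consider (1.1)–(1.2) under the assumptions of §1, and let $p\ge0$.*

(i) *If $\rho_p<1$, then (1.6) makes the state $L_p$-stable. For $p>0$ it also gives*

$$\limsup_{n\to\infty}\frac1n\sum_{k=1}^n|x_k|^p<\infty\quad\text{a.s.}$$

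(ii) *If $\rho_p\ge1$, no admissible law makes the state $L_p$-stable. For $p=0$, every such law gives $|x_n|\to\infty$ in probability. For $p>0$, every such law gives*

$$E|x_n|^p\to\infty\qquad\text{and}\qquad\frac1n\sum_{k=1}^n|x_k|^p\to\infty\quad\text{a.s.}$$

(iii) *If $p>0$ and $\rho_p\ge1$, every admissible law has $\liminf_n\|x_n\|_{L_p}^{1/n}\ge\rho_p$, and (1.6) has $\lim_n\|x_n\|_{L_p}^{1/n}=\rho_p$.*

*Proof.* (i) Under (1.6), $x_k=s_{k-1}^{1/2}z_k$ for $k\ge1$. Fix $n$ and put

$$Y_k=s_kD(P_{k+1};z_{k+1},\dots,z_n),\qquad0\le k\le n,$$

so that $Y_n=s_n$. By (2.2) and Lemma 2.1(i),

$$Y_k=Y_{k-1}+RD(P_k^\sharp;z_{k+1},\dots,z_n),\qquad k\ge1.$$

Summing gives the exact identity

$$s_n=s_0D(P_1;z_1,\dots,z_n)+R\sum_{k=1}^nD(P_k^\sharp;z_{k+1},\dots,z_n).\tag{4.5}$$

Extend $\{z_k\}$ to a two-sided independent $N(0,I)$ sequence, and use it as the sequence $\{\zeta_k\}$ of §2. Take $\psi$ from Theorem 4.1 with $r=\max\{1,pd/2\}$, and set

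$$K_k=c\,\big(1+\psi(z_{k-m},\dots,z_{k-1})\big)^d,\qquad k\in\mathbb Z.$$

For $c$ large enough, $K_0\ge s_0\kappa(P_1)$ and $K_k\ge R\kappa(P_k^\sharp)$ for all $k\ge1$. By (4.5) and Lemma 2.1(iii),

$$|x_{n+1}|\le|z_{n+1}|\sum_{k=0}^n(K_kD_{k,n})^{1/2}\le|z_{n+1}|\sum_{k=-\infty}^n(K_kD_{k,n})^{1/2}=:X_{n+1}.\tag{4.6}$$

The sequence $\{X_n\}$ is stationary and ergodic, and $K_k$, $D_{k,n}$, $z_{n+1}$ are independent.

If $p>0$, then (2.5) gives

$$\|(K_kD_{k,n})^{1/2}\|_{L_p}\le c'\rho_p^{n-k}.\tag{4.7}$$

Hence $EX_0^p<\infty$, by Minkowski's inequality for $p\ge1$ and by subadditivity of $t^p$ for $p<1$. This gives $L_p$-stability, and the ergodic theorem bounds the time averages.

If $p=0$, then $D_{-j,0}\le N_{-j,0}$ decays exponentially a.s. by Lemma 2.2. Also $j^{-1}\log K_{-j}\to0$ a.s., since $\log K_0$ is integrable. So $X_1<\infty$ a.s., and the state is bounded in probability.

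(ii) Let $S_n=\sum_{j=0}^nD_{-j,0}$, so that $S_n\uparrow S$. Dropping the first term in the bracket of (4.3) and shifting indices gives

$$E\big[f(|x_{k+n+1}|^2)\mid\mathcal F_k\big]\ge Ef(R|\zeta_1|^2S_n).\tag{4.8}$$

Take $k=0$ and let $n\to\infty$. If $p=0$, choose $f(t)=1\{t>b\}$ for arbitrary $b$. If $p>0$, choose $f(t)=t^{p/2}$. Lemma 2.3 then gives the divergence in probability and in $L_p$, respectively.

For the time averages, fix $n$ and $b$, and take $f(t)=\min\{t^{p/2},b\}$. Along each residue class of $k$ modulo $n+1$, the variables

$$f(|x_{k+n+1}|^2)-E\big[f(|x_{k+n+1}|^2)\mid\mathcal F_k\big]$$

are bounded martingale differences. Their averages tend to zero a.s. By (4.8),

$$\liminf_{l\to\infty}\frac1l\sum_{k=1}^l|x_k|^p\ge E\min\big\{(R|\zeta_1|^2S_n)^{p/2},b\big\}\quad\text{a.s.}$$

The right side tends to infinity as $n,b\to\infty$.

(iii) By (4.8), $\|x_{n+1}\|_{L_p}\ge c\|D_n^{1/2}\|_{L_p}$ under every law. Under (1.6), the finite sum in (4.6) and the bound (4.7) give

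$$E|x_{n+1}|^p\le c'(n+1)^{\max\{p,1\}}\rho_p^{pn}.$$

Both assertions follow. ∎

*Remark 4.2.* Stability here refers to the state. If $A_k$ is a random walk, the input must cancel a growing matrix, and we do not claim that it is bounded.

The special covariance structure can be dropped if one accepts a gap between the two conditions.

**COROLLARY 4.2.** *Let $F=I$. Let $A_0$, the i.i.d. sequence $\{\Delta_k\}$ and the i.i.d. sequence $\{w_k\}$ be independent and nondegenerate Gaussian, with $\Delta_k$ and $w_k$ centered. Suppose that*

$$\sigma_-^2I\le\operatorname{Cov}(\operatorname{vec}\Delta_k)\le\sigma_+^2I.$$

*Then $L_p$-stabilization is possible if $\sigma_+<\sigma_p(d)$ and impossible if $\sigma_-\ge\sigma_p(d)$.*

*Proof.* Suppose a second system has parameter $A_k+A_k'$ and noise $w_k+w_k'$, where the primed processes are independent of the unprimed ones. A controller of the first system can generate the primed processes from $\mathcal G$ and add $A_k'x_k+w_{k+1}'$ to its input. It can therefore reproduce any closed loop of the second system. Hence stabilizability is preserved when the covariances of $A_0$, $\Delta_k$ and $w_k$ are decreased.

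The given covariances lie between those of two systems as in §1, with $Q=\sigma_\pm^2I$ and suitable $P_0$ and $R$. Now apply Theorem 4.3. ∎

*Remark 4.3.* Part (ii) of Theorem 4.3 remains true if $u_k$ in (1.1) is replaced by any function of the states and inputs up to time $k$ and of further parameters independent of $\{A_k,w_k\}$. It suffices to include those parameters in $\mathcal G$. The impossibility result thus also covers plants with further lags or an unknown input matrix.

## Conclusions

For the model (1.1)–(1.2), the Kalman filter regulator stabilizes every plant that any causal controller can stabilize, in each moment and in probability. It also tracks the parameters in closed loop. The mean square boundary is given by a finite eigenvalue problem. For random walks it is governed by $\operatorname{tr}Q^{1/2}$, with a critical value between $1$ and $2/\sqrt e$. For scalar autoregressions of higher order, successive regressors share coordinates and the derivation of (4.5) no longer applies. The exact boundary in that case remains open.

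## Appendix A

*Proof of Theorem 3.1.* By rotation we may take $Q=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$, so that $\nu=\sum_i\sigma_i$. For $t\in(0,\infty)^n$, let the auxiliary walk start at $\theta_0=0$ and give its $k$th increment the covariance $t_kQ$. Denote the resulting expected determinant by

$$\Pi_n(t)=E\det\big[\Gamma(t)_{jk}\,\zeta_j^TQ\zeta_k\big]_{j,k\le n},\qquad\Gamma(t)_{jk}=t_1+\dots+t_{\min(j,k)}.$$

This is a homogeneous polynomial of degree $n$, and $\Pi_n(\mathbf 1)=ED_n$. The conditioning argument that proves the first inequality of (2.6) also gives

$$\Pi_{m+n}(t,t')\ge\Pi_m(t)\Pi_n(t').\tag{A.1}$$

*Step 1. An expansion.* For $\alpha\subset\{1,\dots,d\}$, put $b_\alpha=[\alpha|\alpha]/\prod_{i\in\alpha}\sigma_i$. Treat these functions as an orthonormal basis of their span. On this span $\mathcal B$ acts as an operator $J$, where

$$Jb_\alpha=\sum_{i\notin\alpha}\sigma_ib_{\alpha\cup\{i\}},\qquad J^Tb_\alpha=\sum_{i\in\alpha}\sigma_ib_{\alpha\setminus\{i\}}.$$

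The operator $J^T$ is differentiation in the direction $Q$. So the map $f(P)\mapsto f(P+tQ)$ is $e^{tJ^T}$. Evaluation at $P=0$ extracts the coefficient of $b_\emptyset$. As in Theorem 2.1, we obtain

$$\Pi_n(t)=\langle b_\emptyset,e^{t_1J^T}J\cdots e^{t_nJ^T}Jb_\emptyset\rangle=\sum_{k_1+\dots+k_n=n}c_k\prod_{j=1}^n\frac{t_j^{k_j}}{k_j!},\tag{A.2}$$

where

$$c_k=\langle b_\emptyset,(J^T)^{k_1}J\cdots(J^T)^{k_n}Jb_\emptyset\rangle\ge0.$$

A word of length $2n$ in $J$ and $J^T$ has a nonzero $(\emptyset,\emptyset)$ entry only if it contains $n$ copies of each and its rightmost letter is $J$. Moreover, $J+J^T=\sum_i\sigma_iT_i$, where $T_i$ switches the membership of $i$ in $\alpha$. The $T_i$ are simultaneously diagonalized by the Walsh basis. Hence

$$\sum_kc_k=\langle b_\emptyset,(J+J^T)^{2n}b_\emptyset\rangle=2^{-d}\sum_{\epsilon\in\{\pm1\}^d}\Big(\sum_i\epsilon_i\sigma_i\Big)^{2n}\in\big[2^{-d}\nu^{2n},\,\nu^{2n}\big].\tag{A.3}$$

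*Step 2. The upper bounds.* By (A.2) and (A.3), $ED_n\le\nu^{2n}$, so $\rho_2\le\nu$.

Next let $w=\sum_{i\in\alpha}\sigma_i$ and $\sigma_*=\max_i\sigma_i$. The row of $J^TJ$ indexed by $\alpha$ has sum

$$\sum_{i\notin\alpha}\sigma_i(w+\sigma_i)\le(\nu-w)(w+\sigma_*)\le\frac{(\nu+\sigma_*)^2}{4}.$$

Therefore $\|J\|\le(\nu+\sigma_*)/2$. Since $c_k\le\|J\|^{2n}$ and $\sum_k\prod_j1/k_j!=n^n/n!\le e^n$, we obtain $\rho_2\le\sqrt e\,(\nu+\sigma_*)/2$.

*Step 3. Concavity.* A polynomial is called *stable* if it does not vanish when all its variables have positive imaginary part. We use three published facts; see [18] for (a) and (b), and [19] for (c).

(a) The polynomial $\det(\sum_jy_jW_j)$ is stable if the $W_j$ are nonnegative definite and have a positive definite sum.

(b) Products of stable polynomials are stable. Differentiating in a variable, or setting a variable to zero, gives a stable polynomial or zero.

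(c) A homogeneous stable polynomial of degree $n$ with nonnegative coefficients is hyperbolic in every positive direction. By Gårding's inequality its $n$th root is concave on $(0,\infty)^n$.

The determinant defining $\Pi_n$ is a quadratic form in each $\zeta_k$. So the expectation may be replaced by a sum over all choices of coordinate vectors. If $\alpha_i$ is the set of times at which the $i$th coordinate vector is chosen, then

$$\Pi_n(t)=\sum_{(\alpha_1,\dots,\alpha_d)}\ \prod_{i=1}^d\det\big(\sigma_i^2\Gamma(t)\big)_{\alpha_i,\alpha_i}.$$

The sum runs over ordered partitions of $\{1,\dots,n\}$, with empty parts allowed. It is the coefficient of $(y_1\cdots y_n)^{d-1}$ in

$$\prod_{i=1}^d\det\big(\operatorname{diag}(y)+\sigma_i^2\Gamma(t)\big).$$

The matrix $\Gamma(t)$ is linear in $t$ with nonnegative definite coefficients. By (a) and (b), $\Pi_n$ is stable. By (c), $\Pi_n^{1/n}$ is concave.

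*Step 4. The lower bound.* We claim that

$$\Pi_n(t)\le(\rho_2^2\,\bar t\,)^n,\qquad\bar t=(t_1+\dots+t_n)/n.\tag{A.4}$$

By homogeneity assume $\bar t=1$. Extend $t$ periodically and put $t^{(j)}=(t_{j+1},\dots,t_{j+mn})$ for $0\le j<n$. Each $t^{(j)}$ contains at least $m-1$ complete periods. So (A.1) gives

$$\Pi_{mn}(t^{(j)})\ge c\,\Pi_n(t)^{m-1},$$

with $c>0$ independent of $m$. The average of the $t^{(j)}$ is $\mathbf 1$. By Step 3 and (2.5),

$$c\,\Pi_n(t)^{m-1}\le\Pi_{mn}(\mathbf 1)\le\rho_2^{2mn}.$$

Taking $m$th roots and letting $m\to\infty$ proves (A.4).

Now let the $t_j$ be independent exponential variables with mean one. Then $Et_j^k=k!$, and (A.2)–(A.4) give

$$2^{-d}\nu^{2n}\le E\Pi_n(t)\le\rho_2^{2n}E\bar t^{\,n}=\rho_2^{2n}\frac{(2n-1)!}{(n-1)!\,n^n}.$$

The $n$th root of the last fraction tends to $4/e$. Hence $\rho_2^2\ge e\nu^2/4$. ∎

## Appendix B

*Proof of Theorem 3.2.* Fix $n$ and put $M_k=E[D_n\mid\zeta_1,\dots,\zeta_k]$. By (2.3),

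$$M_k=\zeta_k^TH_k\zeta_k,\qquad M_{k-1}=\operatorname{tr}H_k,\qquad H_k=E[D^{(k)}V_k\mid\zeta_1,\dots,\zeta_{k-1}].$$

With $\xi_k=M_k/M_{k-1}$, we have

$$D_n=(ED_n)\prod_{k=1}^n\xi_k.\tag{B.1}$$

Write $E_{k-1}$ for expectation given $\zeta_1,\dots,\zeta_{k-1}$. Conditionally on these vectors, $\xi_k$ has the law of $\sum_iw_ig_i^2$. Here the $g_i$ are independent standard normal variables and the $w_i$ are the eigenvalues of $H_k/\operatorname{tr}H_k$. Jensen's inequality gives

$$E_{k-1}h(\xi_k)\le Eh(g^2)\quad\text{for convex }h.\tag{B.2}$$

Taking $h(t)=-\log t$ and $h(t)=t^{p/2}$, and using (B.1), proves (i).

For (ii), take $\sigma=1$, so that $\sigma_p(d)=1/\rho_p$. By (3.1), $\rho_2/d\to\sqrt e/2$. Since $\rho_p$ is monotone in $p$, it suffices to show that $\rho_0/\rho_2\to1$ and that $\rho_p/\rho_2\to1$ for each fixed $p>2$.

Put $\delta_k=(\|H_k\|/\operatorname{tr}H_k)^{1/2}\le1$. Then $E_{k-1}(\xi_k-1)^2=2\sum_iw_i^2\le2\delta_k^2$. For $t>0$,

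$$t^p-1\le p|t-1|(1+t)^{p-1},\qquad-\log t\le8|t-1|\,t^{-1/8}.$$

Apply the Schwarz inequality and (B.2), noting that $E|g|^{-1/2}<\infty$. For a constant $c$ depending only on $p$, this gives

$$E_{k-1}\xi_k^p\le e^{c\delta_k},\qquad E_{k-1}\log\xi_k\ge-c\delta_k.\tag{B.3}$$

It remains to show that $\delta_k$ is small for most $k$.

*Step 1. A lower bound for $\operatorname{tr}V_k$.* Let $m=\lceil d/4\rceil$ and $k\ge d$. Fix the $\zeta_j$, and let $L$ be the span of those with $0<|j-k|<m$. Then $\dim L\le2m-2\le d/2$.

Condition the auxiliary walk on all $\theta_j$ with $|j-k|\ge m$ and on its entire projection onto $L$. This information determines $\zeta_j^T\theta_j$ for every $j\ne k$. The component of $\theta_k$ in $L^\perp$ is then the midpoint of a random walk bridge, and has covariance $(m/2)I$. Hence

$$\operatorname{tr}V_k\ge\frac m2\cdot\frac d2\ge\frac{d^2}{16}.$$

Also $V_k\le C_k$, and $C_k$ depends only on $\zeta_1,\dots,\zeta_{k-1}$. By the definition of $H_k$,

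$$\delta_k^2\le16\|C_k\|/d^2,\qquad k\ge d.\tag{B.4}$$

*Step 2. Large values of $\|C_k\|$ are rare.* Let $U_k$ be the absolute cosine of the angle between $\zeta_k$ and a top eigenvector of $C_k$, chosen measurably from the past. The $U_k$ are i.i.d., and $\sqrt d\,U_k$ converges in law to $|g|$ as $d\to\infty$. Hence

$$\pi_d:=\Pr\{U_k<d^{-3/4}\}\to0.$$

Take traces in $C_{k+1}=\Phi_0(C_k,\zeta_k)$ and use $C_{n+1}\ge I=C_1$. This yields the pathwise bound

$$nd\ \ge\ \sum_{k=1}^n\frac{|C_k\zeta_k|^2}{\zeta_k^TC_k\zeta_k}\ \ge\ \sum_{k=1}^n\frac{|C_k\zeta_k|}{|\zeta_k|}\ \ge\ \sum_{k=1}^n\|C_k\|U_k.$$

So at most $nd^{-1/8}$ indices satisfy both $\|C_k\|>d^{15/8}$ and $U_k\ge d^{-3/4}$. Together with (B.4), this gives

$$\sum_{k=1}^n\delta_k\le d+5nd^{-1/16}+Z_n,\tag{B.5}$$

where $Z_n=\#\{k\le n:U_k<d^{-3/4}\}$ is binomial with parameters $n$ and $\pi_d$.

*Step 3. Conclusion.* Take expected logarithms in (B.1), use (B.3) and (B.5), divide by $n$, and let $n\to\infty$. We obtain

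$$0\le2\log(\rho_2/\rho_0)\le c\,(5d^{-1/16}+\pi_d).$$

By (B.3), $E\prod_k\xi_k^pe^{-c\delta_k}\le1$. The Schwarz inequality therefore gives

$$E\prod_k\xi_k^{p/2}\le\Big(E\exp\Big\{c\sum_k\delta_k\Big\}\Big)^{1/2}.$$

Using (B.5) and $Ee^{cZ_n}\le\exp(n\pi_de^c)$, we get

$$0\le2p\log(\rho_p/\rho_2)\le5c\,d^{-1/16}+e^c\pi_d.$$

Both bounds tend to zero as $d\to\infty$. ∎
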